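# Minimax Rates for Regularized Loss Minimization, With and Without Low Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to minimize a regularized loss from samples is to play a convex repeated game and convert low regret into low excess risk. We determine what this route misses. For every convex regularizer and every norm, we express the minimax excess risk over arbitrary convex Lipschitz losses by a Rademacher average of the conjugate of the regularizer. The expression is exact up to universal constants in the risk and in the Lipschitz coefficient. Convex losses are therefore statistically no harder than linear ones, even where uniform convergence fails and the regret is linear. We then derive a sharp converse to the online-to-batch conversion. A rate of $1/n$ forces strong convexity and logarithmic regret. A rate of $n^{-\alpha}$ with $1/2<\alpha<1$ forces regret $O(T^{2-2\alpha})$, and this exponent is optimal. A rate of $n^{-1/2}$ is compatible with linear regret.

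## 1 Introduction

A regularized repeated game is specified by a norm, a convex set $S$, and a convex regularizer $f:S\to\mathbb R$. In round $t$ a predictor picks $w_t\in S$, an opponent picks a convex $L$-Lipschitz loss $h_t$, and the predictor pays $g_t(w_t)$, where $g_t=f+h_t$. Her regret after $T$ rounds is

$$\sum_{t=1}^T g_t(w_t)-\min_{u\in S}\sum_{t=1}^T g_t(u).$$

We write $V_T(L)$ for the smallest regret she can guarantee. Shalev-Shwartz and Singer [13] showed that strong convexity yields logarithmic regret. They applied this to problems of the form

$$\min_{w\in S}\;P_Q(w),\qquad P_Q(w)=f(w)+\mathbb E_{h\sim Q}\,h(w), \tag{1}$$

by letting the opponent sample from $Q$. Let $\mathcal E_n(L)$ be the minimax excess risk in Eq. (1) given $n$ samples. The conversion gives $\mathcal E_n(L)\le V_n(L)/n$. We ask what $\mathcal E_n$ is for an arbitrary regularizer, and how much of this chain of implications can be reversed.

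Let $f^\star$ be the conjugate of $f$, let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, and define

$$\mathcal R_n(L)=\max_{\|\theta\|_\star\le L,\ \|\lambda_i\|_\star\le L}\ \mathbb E\,f^\star\Big(\theta+\frac1n\sum_{i=1}^n\epsilon_i\lambda_i\Big)-f^\star(\theta). \tag{2}$$

Our main result is that, in every dimension and for every norm, domain and regularizer,

$$\tfrac12\,\mathcal R_n(L/4)\ \le\ \mathcal E_n(L)\ \le\ \mathcal R_n(8L).$$

From it we obtain the reverse conversion

$$V_T(L)\ \le\ 4\sum_{t=1}^T t\,\mathcal E_{t^2}(8L),$$

and we prove that the squaring of the sample size cannot be avoided.

To our knowledge, the upper bound on $\mathcal E_n$ is new even for $f=0$. In that case Eq. (1) is general stochastic convex optimization, and $\mathcal R_n$ is the Rademacher complexity of *linear* losses. The usual argument does not apply, because uniform convergence fails for convex losses [12] and empirical minimization can need a sample as large as the dimension $d$ [4]. Two general upper bounds were available:

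- Carmon, Livni and Yehudayoff [3] bound the risk of empirical minimization by the Rademacher complexity plus a term of order $d/n$, up to logarithms.
- Mirror descent attains the *sequential* complexity up to logarithms [15, 17]. Sridharan [16] proves Rademacher lower bounds and deduces that mirror descent is nearly optimal in geometries where the two complexities are comparable.

We remove both the dimension term and the restriction on the geometry. The formula also covers all the fast rates that a regularizer can produce.

Sec. 2 fixes notation and collects the tools. Sec. 3 determines the minimax risk, and Sec. 4 proves the reverse conversion and its optimality. The learner of Sec. 3 comes from a minimax argument, given in App. A, and is not claimed to be efficient. App. B gives an explicit learner at a logarithmic cost.

## 2 Mathematical Background

Throughout, $\|\cdot\|$ is a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_\star$. The set $S$ is nonempty, compact and convex, and $f:S\to\mathbb R$ is continuous and convex. Its conjugate is $f^\star(\theta)=\max_{w\in S}\langle\theta,w\rangle-f(w)$. We write $\theta\in\partial f(w)$ when $w$ attains this maximum. In that case $w$ is a subgradient of $f^\star$ at $\theta$.

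We call $f$ $\sigma$-strongly convex if, for all $u,w\in S$ and $\theta\in\partial f(w)$,

$$f(u)\ge f(w)+\langle\theta,u-w\rangle+\frac\sigma2\|u-w\|^2. \tag{3}$$

Let $\mathcal H_L$ be the set of convex $L$-Lipschitz functions on $\mathbb R^d$. Their subgradients have dual norm at most $L$. Every convex $L$-Lipschitz function on $S$ extends to a member of $\mathcal H_L$.

**Definition 1** *A learner is a map $A:\mathcal H_L^n\to S$. The minimax excess risk is*

$$\mathcal E_n(L)=\inf_A\ \sup_Q\ \Big(\mathbb E\,P_Q(A(h_1,\dots,h_n))-\min_S P_Q\Big),$$

*where $Q$ ranges over finitely supported distributions on $\mathcal H_L$ and the $h_i$ are drawn independently from $Q$.*

Finite support only serves to avoid questions of measurability. App. A shows that our upper bound holds for all distributions.

The quantity in Eq. (2) is an offset Rademacher complexity in the spirit of [8, 10], with the offset supplied by $f$. It is also a gap in Jensen's inequality, a view taken for regret in [1]. For a centered random vector $Z$ with finitely many values, put

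$$\Gamma_\theta(Z)=\mathbb E f^\star(\theta+Z)-f^\star(\theta)\ \ge\ 0 .$$

**Lemma 1**

1. *$\Gamma_\theta(\mathbb E[Z\mid Y])\le\Gamma_\theta(Z)$ for any $Y$, and $\Gamma_\theta(cZ)\ge c\,\Gamma_\theta(Z)$ for $c\ge1$.*
2. *Let $\bar\mu$ be the average of $m$ i.i.d. vectors $\mu_i$ of dual norm at most $L$. If $\|\theta\|_\star\le 2L$, then $\Gamma_\theta(\mathbb E\bar\mu-\bar\mu)\le\mathcal R_m(2L)$.*
3. *If $n/2\le m\le n$, then $\mathcal R_m(L)\le\mathcal R_n(2L)$.*

**Proof** Part 1 follows from Jensen's inequality and from convexity of $f^\star$ along rays from $\theta$.

For part 2, take independent copies $\mu_i'$. By part 1, the left side is at most $\Gamma_\theta(\frac1m\sum_i(\mu_i'-\mu_i))$. Multiplying the differences by independent signs preserves their joint law. Conditioning on the differences then gives the claim.

For part 3, multiply the $m$ vectors by $n/m$ and append $n-m$ zero vectors. ■

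**Lemma 2** *Let $Q$ be finitely supported, and let $w$ minimize $P_Q$ over $S$. One can choose $\lambda(h)\in\partial h(w)$ for each $h$ in the support of $Q$ so that $-\mathbb E_Q\lambda(h)\in\partial f(w)$.*

**Proof** Extend $f$ by $+\infty$ outside $S$. The losses are finite on $\mathbb R^d$, so the subdifferential of $P_Q$ is the sum of the subdifferentials of its terms [11, Thm. 23.8]. At $w$ this sum contains $0$. ■

**Example 1** *The Rademacher complexity of linear losses on $S$ is*

$$\mathrm{Rad}_n(S)=\max_{\|\lambda_i\|_\star\le1}\ \mathbb E\max_{w\in S}\frac1n\sum_{i=1}^n\epsilon_i\langle\lambda_i,w\rangle .$$

*Since $f^\star(\theta+z)\le f^\star(\theta)+\max_{w\in S}\langle z,w\rangle$, we have $\mathcal R_n(L)\le L\,\mathrm{Rad}_n(S)$. For $f=0$, taking $\theta=0$ gives equality.*

**Example 2** *Let $f$ be $\sigma$-strongly convex. If $\theta\in\partial f(w)$, then Eq. (3) gives*

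$$f^\star(\theta+z)\le f^\star(\theta)+\langle z,w\rangle+\frac{\|z\|_\star^2}{2\sigma}.$$

*Adding the signed vectors in Eq. (2) one at a time yields $\mathcal R_n(L)\le L^2/(2\sigma n)$.*

## 3 The Minimax Risk of Regularized Loss Minimization

We first suppose that $Q$ is drawn from a known, finitely supported prior. The best learner is then the Bayes learner:

- Receive a sample of losses.
- Compute the conditional law $\bar Q$ of one further loss, given the sample.
- Output a minimizer of $P_{\bar Q}$ over $S$.

We bound its excess risk uniformly over priors and then apply the minimax theorem.

The idea is to replace each loss by its tangent at the Bayes prediction made from *all the other* losses. If the Bayes learner is poor, these tangents are large at any point chosen without seeing them. They are small at an empirical minimizer that has seen them. They can therefore fit random signs, although they do not depend on those signs. Since they are affine, the complexity of linear losses limits how well they can do so.

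Leave-one-out analysis is classical [6], and the paired sample is the device used in symmetrization and in [18]. Linearizing at the population optimum, our last step, is used in [3].

### 3.1 Analysis

**Lemma 3** *For every finitely supported prior, the expected excess risk of the Bayes learner with $2m-1$ samples is at most $\mathcal R_m(4L)$.*

**Proof** Draw $Q$ from the prior, and then draw $h_1,\dots,h_{2m}$ independently from $Q$. Let $w^\star$ be a minimizer of $P_Q$, chosen as a function of $Q$. Let $h_{-i}$ be the sample without $h_i$, and let $w_i$ be the output of the Bayes learner on $h_{-i}$. Put

$$p=\mathbb E P_Q(w^\star),\qquad b=\mathbb E P_Q(w_i)=\mathbb E[f(w_i)+h_i(w_i)].$$

By exchangeability, $b$ does not depend on $i$. We must bound $b-p$.

*The tangents.* Apply Lemma 2 to the conditional law of $h_i$ given $h_{-i}$. This gives $\lambda_i\in\partial h_i(w_i)$, a function of the full sample, such that $-\mathbb E[\lambda_i\mid h_{-i}]\in\partial f(w_i)$. Define

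$$a_i(w)=h_i(w_i)+\langle\lambda_i,w-w_i\rangle\ \le\ h_i(w).$$

If $u\in S$ is any function of $h_{-i}$, then

$$\begin{aligned}
\mathbb E[f(u)+a_i(u)\mid h_{-i}]&=f(u)+\langle\mathbb E[\lambda_i\mid h_{-i}],u-w_i\rangle+\mathbb E[h_i(w_i)\mid h_{-i}]\\
&\ge f(w_i)+\mathbb E[h_i(w_i)\mid h_{-i}].
\end{aligned} \tag{4}$$

*A random half.* Draw signs $\epsilon_1,\dots,\epsilon_m$ independently of everything above. For each $i\le m$, put $m+i$ into a set $J$ if $\epsilon_i=1$, and put $i$ into $J$ otherwise. Let $u$ minimize $f+\frac1m\sum_{j\in J}h_j$ over $S$, chosen as a function of $(h_j)_{j\in J}$.

For fixed signs and $i\notin J$, the point $u$ is a function of $h_{-i}$. Hence Eq. (4) gives

$$\mathbb E\Big[f(u)+\frac1m\sum_{i\notin J}a_i(u)\Big]\ge b .$$

On the other half, $a_j\le h_j$ and the optimality of $u$ give

$$\mathbb E\Big[f(u)+\frac1m\sum_{j\in J}a_j(u)\Big]\le\mathbb E\Big[f(w^\star)+\frac1m\sum_{j\in J}h_j(w^\star)\Big]=p .$$

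Subtract the two inequalities, and write $a_i(u)=a_i(w^\star)+\langle\lambda_i,u-w^\star\rangle$. The numbers $a_i(w^\star)$ are independent of the signs, so their contribution has mean zero. Therefore

$$b-p\le\mathbb E\langle\zeta,u-w^\star\rangle,\qquad\text{where}\quad\zeta=\frac1m\sum_{i=1}^m\epsilon_i(\lambda_i-\lambda_{m+i}). \tag{5}$$

*Using the regularizer.* Apply Lemma 2 to $Q$. This gives $\mu_j\in\partial h_j(w^\star)$, i.i.d. given $Q$, with $\theta:=-\mathbb E[\mu_j\mid Q]\in\partial f(w^\star)$. In particular $\|\theta\|_\star\le L$. Put $\bar\mu=\frac1m\sum_{j\in J}\mu_j$ and $\xi=-\theta-\bar\mu$.

The optimality of $u$ and the convexity of the losses imply

$$0\le f(w^\star)-f(u)-\langle\bar\mu,u-w^\star\rangle .$$

Adding $\langle\zeta,u-w^\star\rangle$ to both sides, we get

$$\begin{aligned}
\langle\zeta,u-w^\star\rangle&\le\langle\theta+\xi+\zeta,u-w^\star\rangle-f(u)+f(w^\star)\\
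&\le f^\star(\theta+\xi+\zeta)-f^\star(\theta)-\langle\xi+\zeta,w^\star\rangle .
\end{aligned}$$

Given $Q$, both $\xi$ and $\zeta$ are centered, so the last term has mean zero. By Eq. (5) and the convexity of $f^\star$,

$$b-p\le\tfrac12\,\mathbb E[f^\star(\theta+2\xi)-f^\star(\theta)]+\tfrac12\,\mathbb E[f^\star(\theta+2\zeta)-f^\star(\theta)].$$

To bound the first expectation, condition on $Q$ and the signs, and apply part 2 of Lemma 1 to the vectors $2\mu_j$, $j\in J$. To bound the second, condition on $Q$ and the sample, and apply Eq. (2) to the vectors $2(\lambda_i-\lambda_{m+i})$. Each expectation is at most $\mathcal R_m(4L)$. ■

The lower bound uses only linear losses. It is the familiar argument that a sample leaves many signs unseen (compare [16] for $f=0$). We repeat each vector three times, so that the unseen signs account for a fixed share of the Jensen gap.

**Lemma 4** *$\mathcal E_n(4L)\ge\frac12\mathcal R_n(L)$.*

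**Proof** Let $\theta,\lambda_1,\dots,\lambda_n$ attain the value $r=\mathcal R_n(L)$. Draw independent signs $\epsilon_{ij}$ for $i\le n$ and $j\le3$. Let $Q$ pick a uniform pair $(i,j)$ and return the loss $-\langle\theta+3\epsilon_{ij}\lambda_i,\cdot\rangle$, which lies in $\mathcal H_{4L}$. Then

$$P_Q(w)=f(w)-\langle\theta+Z,w\rangle,\qquad Z=\frac1n\sum_{i,j}\epsilon_{ij}\lambda_i .$$

Reveal to the learner the sampled pairs and their signs. The conditional mean $Z'$ of $Z$ is the same sum restricted to the at most $n$ distinct revealed pairs. The choice of pairs is independent of the signs. Thus Eq. (2), with zero vectors appended, gives $\Gamma_\theta(Z')\le r$. Every output $\hat w$ consequently satisfies

$$\mathbb E P_Q(\hat w)\ge-\mathbb E f^\star(\theta+Z')\ge-f^\star(\theta)-r .$$

Let $s_i$ be the majority of $\epsilon_{i1},\epsilon_{i2},\epsilon_{i3}$. The $s_i$ are independent uniform signs, and $\mathbb E[\sum_j\epsilon_{ij}\mid s_i]=\frac32s_i$. Part 1 of Lemma 1 gives $\Gamma_\theta(Z)\ge\frac32r$. Hence

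$$\mathbb E\min_S P_Q=-\mathbb E f^\star(\theta+Z)\le-f^\star(\theta)-\tfrac32r .$$

The expected excess risk is at least $r/2$. ■

**Theorem 1** *For every norm, domain and regularizer, every $L>0$ and every $n\ge1$,*

$$\tfrac12\,\mathcal R_n(L/4)\ \le\ \mathcal E_n(L)\ \le\ \mathcal R_n(8L).$$

**Proof** The lower bound is Lemma 4. For the upper bound take $m=\lceil n/2\rceil$, so that $2m-1\le n$. Lemma 3 and the minimax argument in Lemma 6 (App. A) give $\mathcal E_n(L)\le\mathcal E_{2m-1}(L)\le\mathcal R_m(4L)$. Part 3 of Lemma 1 completes the proof. ■

With Example 1, we obtain the minimax rate of stochastic convex optimization in every geometry.

**Corollary 1** *If $f=0$, then*

$$\tfrac18\,L\,\mathrm{Rad}_n(S)\ \le\ \mathcal E_n(L)\ \le\ 8L\,\mathrm{Rad}_n(S).$$

When $S$ is the unit ball, the statistical rate is thus governed by the Rademacher type of the dual norm. The regret is governed by its martingale type [17].

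**Example 3** *Let $S$ be the convex hull of a subset of $\{0,1\}^d$ with VC dimension $k\ge1$, and take the $\ell_\infty$ norm. By convexity, the maximum defining $\mathrm{Rad}_n(S)$ is attained at signed coordinate vectors. Dudley's bound for VC classes [20, Sec. 8.3] then gives $\mathrm{Rad}_n(S)\le C\sqrt{k/n}$ for a universal $C$. Hence $\mathcal E_n(L)\le8CL\sqrt{k/n}$ for every regularizer, even though each loss may depend on all $d$ coordinates.*

## 4 From Fast Rates to Low Regret

We now return to the repeated game. Fix $L$, and for integers $t\ge1$ define

$$\omega_t=\max_{\|\theta\|_\star,\|\lambda\|_\star\le L}\ f^\star(\theta+\lambda/t)+f^\star(\theta-\lambda/t)-2f^\star(\theta).$$

In round $t$ the opponent moves the average gradient by about $1/t$. This is also the size of the sampling error of $t^2$ examples, which explains the next lemma.

**Lemma 5** *$\omega_t\le4\,\mathcal E_{t^2}(8L)$.*

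**Proof** Let $\theta,\lambda$ attain $\omega_t$. Put $n=t^2$ and $X=\sum_{i\le n}\epsilon_i$. By Hölder's inequality,

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac t{\sqrt3}.$$

Let $s$ be the sign of $X$, with ties broken by a fair coin. Then $\mathbb E[2X\lambda/n\mid s]=c\,s\lambda/t$ for some $c\ge1$. Part 1 of Lemma 1 and Lemma 4 give

$$\frac{\omega_t}2=\Gamma_\theta(s\lambda/t)\le\Gamma_\theta(2X\lambda/n)\le\mathcal R_n(2L)\le2\,\mathcal E_n(8L).$$ ■

We use the dual averaging form of the update in [13], with the duality analysis of [7] (see also [21]). For $t=1,2,\dots$:

1. Set $\theta_t=-\frac1t\sum_{s<t}\lambda_s$.
2. Play $w_t\in\operatorname{argmax}_{w\in S}\langle\theta_t,w\rangle-f(w)$.
3. Receive $h_t$ and choose $\lambda_t\in\partial h_t(w_t)$.

**Theorem 2** *For every norm, domain and regularizer, this predictor has regret at most $\sum_{t\le T}t\,\omega_t$. Consequently,*

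$$V_T(L)\le4\sum_{t=1}^Tt\,\mathcal E_{t^2}(8L).$$

**Proof** Define

$$D_t=\max_{w\in S}\Big(-\sum_{s\le t}\langle\lambda_s,w\rangle-tf(w)\Big).$$

Then $D_0=0$ and $D_t=tf^\star(\theta_t-\lambda_t/t)$ for $t\ge 1$. By convexity of the losses, the regret is at most

$$D_T+\sum_{t=1}^T\big(f(w_t)+\langle\lambda_t,w_t\rangle\big).$$

We have $\|\theta_t\|_\star\le L$ and $f^\star(\theta_t+\lambda_t/t)\ge f^\star(\theta_t)+\langle\lambda_t,w_t\rangle/t$. The definition of $\omega_t$ therefore yields

$$D_t\le tf^\star(\theta_t)-\langle\lambda_t,w_t\rangle+t\omega_t .$$

Also,

$$tf^\star(\theta_t)=-\sum_{s<t}\langle\lambda_s,w_t\rangle-tf(w_t)\le D_{t-1}-f(w_t).$$

Combining the two displays and summing over $t$ proves the first claim. Lemma 5 gives the second. ■

At the rate $1/n$, strong convexity itself can be recovered. The following statement is a local converse to Example 2, with the same dependence on $\sigma$ and $L$.

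**Corollary 2** *Suppose that $\mathcal E_n(8L)\le L^2/(4\sigma n)$ for all $n$. Then Eq. (3) holds whenever $\|\theta\|_\star\le L/2$ and $\|u-w\|\le L/(2\sigma)$.*

**Proof** Choose $z$ with $\|z\|_\star=1$ and $\langle z,u-w\rangle=\|u-w\|$. For $|s|\le L/2$, put

$$\varphi(s)=\frac{s^2}{2\sigma}+f^\star(\theta)+s\langle z,w\rangle-f^\star(\theta+sz).$$

Lemma 5 gives $\omega_t\le(L/t)^2/\sigma$. So the second differences of $\varphi$ with step $L/t$ are nonnegative for every $t$. Its piecewise linear interpolants at these steps are convex and converge to it, so $\varphi$ is convex.

We have $\varphi(0)=0$. Also $\varphi(s)\le s^2/(2\sigma)$, because $w$ is a subgradient of $f^\star$ at $\theta$. Hence the only subgradient of $\varphi$ at $0$ is $0$, and $\varphi\ge0$. It follows that

$$f(u)\ge\langle\theta+sz,u\rangle-f^\star(\theta+sz)\ge f(w)+\langle\theta,u-w\rangle+s\|u-w\|-\frac{s^2}{2\sigma}.$$

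Take $s=\sigma\|u-w\|$. ■

We next show that the exponents given by Thm. 2 are optimal. The domain is built from a mistake tree, as in [9]. Thm. 1 supplies the statistical guarantee for all convex losses on it.

**Theorem 3** *There is a universal constant $C$ with the following property. For every $\alpha\in[1/2,1)$ and $T\ge1$ there is a game, with a domain of diameter at most $1$, such that*

$$\mathcal E_n(L)\le C(L+L^2)\,n^{-\alpha}\quad\text{for all }n\text{ and }L,\qquad\text{while}\qquad V_T(1)\ge\tfrac14T^{2-2\alpha}.$$

**Proof** Index the coordinates by the non-root nodes of a complete binary tree of depth $T$, and use the $\ell_\infty$ norm. Let $K$ be the convex hull of the indicator vectors of root-to-leaf paths. Set

$$\delta=T^{1-2\alpha},\qquad S=\delta K,\qquad f(w)=\frac{\|w\|_2^2}{4\delta T}.$$

*The risk.* A path that contains a node contains its ancestors, and no path contains two incomparable nodes. The paths therefore have VC dimension $1$. Examples 1 and 3 give $\mathcal R_n(L)\le C'L\delta/\sqrt n$ for a universal $C'$.

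The regularizer is $1/(2\delta T)$-strongly convex in the $\ell_2$ norm, and hence in the $\ell_\infty$ norm. Example 2 gives $\mathcal R_n(L)\le L^2\delta T/n$. Moreover,

$$\min\Big\{\frac{\delta T}n,\frac\delta{\sqrt n}\Big\}\le\Big(\frac{\delta T}n\Big)^{2\alpha-1}\Big(\frac\delta{\sqrt n}\Big)^{2-2\alpha}=n^{-\alpha}.$$

Thm. 1 now gives the bound on $\mathcal E_n(L)$.

*The regret.* The opponent starts at the root. In any point of $S$, the coordinates of two siblings sum to at most $\delta$. After seeing $w_t$, the opponent can thus move to a child $v_t$ of its current node with $w_{t,v_t}\le\delta/2$. It plays $h_t(w)=-w_{v_t}$, and the predictor pays at least $-\delta/2$.

Let $u$ be $\delta$ times the indicator of the resulting path. Then $g_t(u)=\delta/4-\delta$ in every round, so the regret is at least $\delta T/4$. ■

For $\alpha=1/2$, uniform convergence fails in this game as well. Let $h(w)$ be the maximum of $0$ and the coordinates of $w$ over a uniformly random set of leaves. If $n\le T$, then with probability at least $1-1/e$ some leaf lies in none of the $n$ sampled sets. Its path has empirical loss $0$ and expected loss $1/2$. Thus neither uniform convergence nor a regret bound explains the rate $n^{-1/2}$.

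Say that a family of games has rate $r(n)$ if for each $L$ there is a constant $C_L$ such that $\mathcal E_n(L)\le C_Lr(n)$ for all $n$ and all games in the family. The regret of the family is the supremum of $V_T(1)$ over its games.

**Corollary 3** *The rate of a family constrains its regret as follows.*

| Rate | Regret |
|---|---|
| $1/n$ | $O(\log T)$, and this order is attained |
| $n^{-\alpha}$ with $1/2<\alpha<1$ | $O(T^{2-2\alpha})$, and this order is attained |
| $o(n^{-1/2})$ | $o(T)$ |
| $n^{-1/2}$ | can be $\Omega(T)$ |

**Proof** The upper bounds follow from Thm. 2. The families in Thm. 3, indexed by $T$, give the lower bounds in the second and fourth rows. For the first row, take $S=[-1,1]$ and $f(w)=w^2/2$. This game has rate $1/n$ by Example 2 and Thm. 1. It contains prediction with the squared loss, whose minimax regret is $\Omega(\log T)$ [19]. ■

## A Technical Lemmas and Proofs

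**Lemma 6** *Suppose that for every finitely supported prior on finitely supported distributions over $\mathcal H_L$, the Bayes learner with $n$ samples has expected excess risk at most $r$. Then $\mathcal E_n(L)\le r$.*

**Proof** Fix $\eta>0$ and $w_0\in S$. Adding constants to the losses does not change the excess risk of a point, so we replace each $h$ by $h-h(w_0)$. By the Arzelà–Ascoli theorem, there is a finite set $H\subset\mathcal H_L$ that approximates every such loss within $\eta$, uniformly on $S$.

The learners $A:H^n\to S$ form a compact convex subset of a finite-dimensional space. For each distribution $Q$ on $H$, the expected excess risk $e(A,Q)$ is continuous and convex in $A$. Given $Q_1,\dots,Q_k$, the minimax theorem for continuous convex-concave functions on compact convex sets [14] yields

$$\min_A\max_je(A,Q_j)=\max_\pi\min_A\sum_j\pi_j\,e(A,Q_j)\le r,$$

where $\pi$ ranges over probability vectors. The closed sets $\{A:e(A,Q)\le r\}$ thus have the finite intersection property. By compactness, a single learner belongs to all of them.

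Given a sample from an arbitrary distribution, round each loss to its nearest element of $H$, breaking ties in a fixed order, and apply this learner. Rounding changes the population objective by at most $\eta$ at every point of $S$. The excess risk is therefore at most $r+2\eta$, and $\eta$ was arbitrary. ■

The rounding is measurable with respect to the uniform norm on $S$. The same learner thus handles distributions that are not finitely supported.

## B An Explicit Learner for Eq. (1)

In [13], a function is strongly convex *with respect to $f$* when it dominates its tangents by a multiple of the Bregman divergence of $f$. We show that this multiple can be doubled at a cost of $\mathcal R_m(2L)$ in risk. The scheme is a Bregman version of recursive regularization and localization [2, 5]. Our addition is its analysis through Eq. (2).

- Parameters: integers $k\ge0$ and $m\ge1$
- Initialize: $\nu_0=0$
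- For $j=0,1,\dots,k$:
  1. Let $\hat h_j$ be the average of $m$ fresh losses.
  2. Find a minimizer $w_j$ of $2^jf-\langle\nu_j,\cdot\rangle+\hat h_j$ over $S$.
  3. Choose $\lambda_j\in\partial\hat h_j(w_j)$ with $\theta_j:=2^{-j}(\nu_j-\lambda_j)\in\partial f(w_j)$, as Lemma 2 permits.
  4. Set $\nu_{j+1}=\nu_j+2^j\theta_j$.
- Output: $w_k$

**Theorem 4** *If $f$ is $\sigma$-strongly convex, then for every finitely supported $Q$ on $\mathcal H_L$,*

$$\mathbb E P_Q(w_k)-\min_SP_Q\ \le\ k\,\mathcal R_m(2L)+\frac{2L^2}{2^k\sigma}.$$

**Proof** Define

$$B_j(w)=f(w)-f(w_j)-\langle\theta_j,w-w_j\rangle\ge0,\qquad P_0=P_Q,\qquad P_{j+1}=P_j+2^jB_j .$$

Up to an additive constant, $P_j=2^jf-\langle\nu_j,\cdot\rangle+\mathbb E_Qh$. Since $\nu_{j+1}=2\nu_j-\lambda_j$, induction gives $\|\nu_j\|_\star\le(2^j-1)L$.

Condition on the batches before round $j$, and let $u_j$ minimize $P_j$. Lemma 2 provides $\mu(h)\in\partial h(u_j)$ such that

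$$\theta:=2^{-j}(\nu_j-\mathbb E_Q\mu)\in\partial f(u_j),\qquad\|\theta\|_\star\le L .$$

Let $\bar\mu$ be the average of $\mu(h)$ over batch $j$, and let $\xi=\mathbb E_Q\mu-\bar\mu$. Put $\beta=f(w_j)-f(u_j)-\langle\theta,w_j-u_j\rangle\ge0$. Monotonicity of $\partial\hat h_j$ gives $\langle\lambda_j-\bar\mu,w_j-u_j\rangle\ge0$, and so

$$2^j\big(B_j(u_j)+\beta\big)=2^j\langle\theta_j-\theta,w_j-u_j\rangle=\langle\mathbb E_Q\mu-\lambda_j,w_j-u_j\rangle\le\langle\xi,w_j-u_j\rangle .$$

Therefore

$$2^jB_j(u_j)\le\langle\xi,w_j-u_j\rangle-\beta\le f^\star(\theta+\xi)-f^\star(\theta)-\langle\xi,u_j\rangle .$$

By part 2 of Lemma 1, the right side has expectation at most $\mathcal R_m(2L)$. Since $\min P_{j+1}\le\min P_j+2^jB_j(u_j)$, we conclude that

$$\mathbb E\min_S P_k\le\min_S P_Q+k\,\mathcal R_m(2L).$$

Finally, $w_k$ minimizes a $2^k\sigma$-strongly convex function that differs from $P_k$ by a $2L$-Lipschitz function. With $\Delta=\|w_k-u_k\|$, this gives

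$$P_k(w_k)-\min_S P_k\le2L\Delta-2^{k-1}\sigma\Delta^2\le\frac{2L^2}{2^k\sigma}.$$

The claim follows because $P_Q\le P_k$ on $S$. ■

The number of rounds needed depends only logarithmically on $1/\sigma$, so the method extends to every regularizer. Let $D>0$ be the diameter of $S$, fix $v\in S$, and let $0<\eta\le LD$. John's theorem gives a Euclidean norm with $\|w\|\le|w|\le\sqrt d\,\|w\|$.

Adding $\eta|w-v|^2/(dD^2)$ to $f$ makes it $2\eta/(dD^2)$-strongly convex. It changes both $\mathcal R_m$ and the excess risk by at most $\eta$. With $k=\lceil\log_2(dL^2D^2/\eta^2)\rceil$, the method solves $k+1$ convex programs, uses $(k+1)m$ samples, and has expected excess risk at most $k\,\mathcal R_m(2L)+(k+2)\eta$.
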